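# A short proof of the representation formula for Γ-limits of supremal functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the formula of Briani and Prinari for the weak\* $L^\infty$ Γ-limit of the functionals $F_n(u)=\operatorname{ess\,sup}_{x\in\Omega}f_n(x,u(x))$. As in their theorem, the Γ-limit is assumed to exist, the $f_n$ are uniformly coercive, and the support functions of their level sets converge weakly\*. The limit of the support functions is taken in a regular representative, which always exists. The tools are a measurable selection, weak\* compactness and the Hahn–Banach theorem. The open set $\Omega$ may be unbounded, and the $f_n$ need not be finite or lower semicontinuous.

## 1 Introduction

Supremal functionals describe variational problems in which the cost is the worst pointwise value of a quantity rather than its mean. When the data oscillate, the effective cost is a Γ-limit, and one would like to read it off from the data. We consider this question for

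$$F_n(u):=\operatorname*{ess\,sup}_{x\in\Omega}f_n(x,u(x)),\qquad u\in L^\infty(\Omega;\mathbb R^N), \tag{1.1}$$

where $\Omega\subset\mathbb R^d$ is open and the $f_n$ are uniformly coercive.

Prinari [9] showed that a weak\* Γ-limit $F$ of (1.1) is again supremal, with a level convex supremand. Briani and Prinari [3, Theorem 3.12] computed this supremand for bounded $\Omega$. Suppose that the support functions of the sets $\{z: f_n(x,z)<\lambda\}$ converge weakly\*, in each direction $w$, to $f(\cdot,w,\lambda)$, in the sense of hypothesis **(H)** below. Their formula is

$$F(u)=\operatorname*{ess\,sup}_{x\in\Omega}f^\gamma(x,u(x)),\qquad f^\gamma(x,z)=\sup\{\lambda: f(x,w,\lambda)<w\cdot z\text{ for some }w\}. \tag{1.2}$$

Here $f$ is understood to be a representative of the weak\* limits which is continuous in $w$ and nondecreasing in $\lambda$. This convention is implicit in [3], and we make it explicit.

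The proof in [3] passes to the dual space and back. It takes the level convexity of $F$ from [9] and studies how Γ-limits behave under Volle's duality [11]. It then represents the conjugate of $F_n$ as an integral functional on $L^1$ and applies the Γ-convergence theorem of Marcellini and Sbordone [7]. Finally, it uses Volle's biconjugation theorems to turn the limit back into a supremal functional.

The proof given here uses none of these results. We work on the level set $K=\{F\le\lambda\}$ and use the fact that two of its elements can be pasted along any measurable set. It follows that $u\in K$ as soon as, for each *constant* direction $w\in\mathbb R^N$, some $v_w\in K$ satisfies $w\cdot u\le w\cdot v_w$ almost everywhere. We obtain $v_w$ as a weak\* limit of functions which almost maximize $w\cdot z$ on $\{z:f_n(x,z)<\lambda\}$.

The ingredients are classical, and our contribution is only to combine them into a direct proof of (1.2). Supremal problems are studied through their level sets in [2] and [6], among other places. Stability under pasting is the *decomposability* of Hiai and Umegaki [5], and its relation with convexity is well known (see [8], [10]). Weak convergence of set-valued maps, which is what **(H)** expresses at a fixed level, was studied by Artstein [1] in control theory. The selection of almost maximizers also appears in the proof of [3, Theorem 3.4].

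Section 2 collects the basic facts and proves the criterion for membership in $K$. Section 3 proves the representation formula. Section 4 contains an example, and a counterexample showing that the representative of $f$ cannot be arbitrary.

## 2 Γ-limits and decomposable sets: basic properties

Throughout, $\Omega\subset\mathbb R^d$ is a nonempty open set, $L^p:=L^p(\Omega;\mathbb R^N)$, and $\langle p,u\rangle:=\int_\Omega p\cdot u\,dx$ for $p\in L^1$, $u\in L^\infty$. Measurability refers to the Lebesgue σ-field on $\Omega$ and to its product with the Borel σ-field on $\Omega\times\mathbb R^N$. We set $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

We recall that closed balls of $L^\infty$ are weakly\* compact and metrizable, and that inequalities holding a.e. are preserved by weak\* limits. We also need the von Neumann–Aumann selection theorem.

**Theorem 2.1** ([4, Theorem III.22]) *Let $E\subset\Omega\times\mathbb R^N$ be measurable, with $\{z:(x,z)\in E\}\neq\emptyset$ for a.e. $x$. Then there is a measurable $z:\Omega\to\mathbb R^N$ such that $(x,z(x))\in E$ for a.e. $x$.*

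**Definition 2.2** *Let $F_n,F:L^\infty\to[-\infty,+\infty]$. We write $F=\Gamma(w^*L^\infty)\lim_n F_n$ if, for every $u\in L^\infty$,*

$$F(u)=\sup_U\liminf_{n\to\infty}\inf_UF_n=\sup_U\limsup_{n\to\infty}\inf_UF_n,$$

*where $U$ ranges over the weakly\* open neighbourhoods of $u$.*

The following properties are standard. We include the proof.

**Proposition 2.3** *Let $F=\Gamma(w^*L^\infty)\lim_nF_n$, and suppose that $\bigcup_n\{F_n<\lambda\}$ is bounded for every $\lambda\in\mathbb R$.*

(a) *$F$ is weakly\* lower semicontinuous. If $n_k\to\infty$ and $v_k\overset{*}{\rightharpoonup}v$, then $F(v)\le\liminf_kF_{n_k}(v_k)$.*

(b) *If $F(u)<\lambda$, there is a sequence $u_n\overset{*}{\rightharpoonup}u$ with $F_n(u_n)<\lambda$ for all large $n$.*

**Proof.** (a) If $F(u)>t$, then $\liminf_n\inf_UF_n>t$ for some open $U\ni u$, and so $F>t$ on $U$. For the second claim, every open $U\ni v$ contains $v_k$ for large $k$, whence $\liminf_n\inf_UF_n\le\liminf_kF_{n_k}(v_k)$.

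(b) Let $\rho$ metrize the weak\* topology on a closed ball containing $u$ and all the sets $S_n:=\{F_n<\lambda\}$. By Definition 2.2, each neighbourhood of $u$ meets $S_n$ for all large $n$, so $\rho(u,S_n)\to0$. For large $n$, choose $u_n\in S_n$ with $\rho(u,u_n)<\rho(u,S_n)+1/n$. □

**Definition 2.4** *A set $K\subset L^\infty$ is* decomposable *if $\chi_Av+(1-\chi_A)v'\in K$ for all $v,v'\in K$ and all measurable $A\subset\Omega$.*

**Lemma 2.5** *Let $K\subset L^\infty$ be bounded, weakly\* closed and decomposable, and let $u\in L^\infty$. Suppose that for every $w\in\mathbb R^N$ there is $v_w\in K$ with $w\cdot u\le w\cdot v_w$ a.e. Then $u\in K$.*

**Proof.** We first check that $K$ is convex. For $t\in(0,1)$, let $A_k$ be the set of $x\in\Omega$ such that the fractional part of $kx_1$ is less than $t$. By the Riemann–Lebesgue lemma, $\chi_{A_k}\overset{*}{\rightharpoonup}t$. Hence, for $v,v'\in K$,

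$$K\ni\chi_{A_k}v+(1-\chi_{A_k})v'\overset{*}{\rightharpoonup}tv+(1-t)v',$$

and the limit belongs to $K$.

Now let $p=\sum_{i=1}^m\chi_{B_i}w_i\in L^1$ be a simple function, where $B_1,\dots,B_m$ is a measurable partition of $\Omega$. By repeated pasting, $\sum_i\chi_{B_i}v_{w_i}\in K$. Therefore

$$\langle p,u\rangle\le\Big\langle p,\sum_i\chi_{B_i}v_{w_i}\Big\rangle\le\sup_{v\in K}\langle p,v\rangle.$$

Since $K$ is bounded, the first and last terms are continuous in $p\in L^1$. By density, $\langle p,u\rangle\le\sup_{v\in K}\langle p,v\rangle$ for all $p\in L^1$. As $K$ is nonempty, convex and weakly\* closed, the Hahn–Banach theorem gives $u\in K$. □

## 3 Representation results

Let $F_n$ be given by (1.1). Our first assumption is uniform coercivity.

**(Hcn)** The functions $f_n:\Omega\times\mathbb R^N\to\mathbb R\cup\{+\infty\}$ are measurable. There is $\alpha:[0,\infty)\to\mathbb R\cup\{+\infty\}$, with $\alpha(t)\to+\infty$ as $t\to\infty$, such that $f_n(x,z)\ge\alpha(|z|)$ for all $n,x,z$.

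Thus for every $\lambda\in\mathbb R$ there is $R_\lambda>0$, independent of $n$ and $x$, such that

$$f_n(x,z)<\lambda\ \Longrightarrow\ |z|\le R_\lambda. \tag{3.1}$$

In particular, the boundedness assumption of Proposition 2.3 holds. In the notation of [3] and [11], set

$$f_n^c(x,w,\lambda):=\sup\{w\cdot z: f_n(x,z)<\lambda\},\qquad \Lambda:=\{\lambda\in\mathbb R:\{F_n<\lambda\}\neq\emptyset\text{ for all large }n\}.$$

In [3], $\Lambda$ is defined by asking that the support function of $\{F_n<\lambda\}$ be proper for all large $n$. This is the same condition. The convergence assumption of [3] is the following.

**(H)** The function $f:\Omega\times\mathbb R^N\times\mathbb R\to\mathbb R\cup\{-\infty\}$ satisfies $f(\cdot,\cdot,\lambda)=-\infty$ for $\lambda\notin\Lambda$, and

$$f_n^c(\cdot,w,\lambda)\overset{*}{\rightharpoonup}f(\cdot,w,\lambda)\quad\text{in }L^\infty(\Omega)\qquad\text{for all }w\in\mathbb R^N,\ \lambda\in\Lambda.$$

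This determines $f(\cdot,w,\lambda)$ only up to a null set depending on $(w,\lambda)$. We call $f$ a *regular representative* if, for a.e. $x$, the function $f(x,\cdot,\cdot)$ is continuous in $w$ and nondecreasing in $\lambda$. The constant $-\infty$ counts as continuous. Such a representative always exists (Remark 3.3).

Finally, let $f^\gamma$ be as in (1.2), and put

$$C_\lambda:=\{u\in L^\infty:\ \text{for every }w\in\mathbb R^N,\ \ w\cdot u\le f(\cdot,w,\lambda)\text{ a.e.}\}.$$

**Theorem 3.1** *Assume* **(Hcn)** *and* **(H)**, *and let $F=\Gamma(w^*L^\infty)\lim_nF_n$. Then*

$$\{F<\lambda\}\subset C_\lambda\subset\{F\le\lambda\}\qquad\text{for every }\lambda\in\mathbb R, \tag{3.2}$$

*so that $F(u)=\inf\{\lambda:u\in C_\lambda\}$. For every regular representative $f$ and every $u\in L^\infty$,*

$$F(u)=\operatorname*{ess\,sup}_{x\in\Omega}f^\gamma(x,u(x)). \tag{3.3}$$

**Proof.** *Step 1: the first inclusion.* Let $F(u)<\lambda$. By Proposition 2.3(b), there are $u_n\overset{*}{\rightharpoonup}u$ with $F_n(u_n)<\lambda$ for large $n$. Hence $\lambda\in\Lambda$, and $w\cdot u_n\le f_n^c(\cdot,w,\lambda)$ a.e. for every $w$ and all large $n$. Passing to the limit with **(H)** gives $u\in C_\lambda$.

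*Step 2: the second inclusion.* Let $u\in C_\lambda$, which forces $\lambda\in\Lambda$. We apply Lemma 2.5 to $K:=\{F\le\lambda\}$.

By Proposition 2.3(a), $K$ is weakly\* closed. By Proposition 2.3(b) and (3.1), it lies in the closed ball of radius $R_{\lambda+1}$. To see that it is decomposable, let $v,v'\in K$, let $A\subset\Omega$ be measurable, and let $\mu>\lambda$. Take $v_n\overset{*}{\rightharpoonup}v$ and $v_n'\overset{*}{\rightharpoonup}v'$ as in Proposition 2.3(b) at the level $\mu$. By (1.1), for large $n$,

$$F_n\big(\chi_Av_n+(1-\chi_A)v_n'\big)\le\max\{F_n(v_n),F_n(v_n')\}<\mu.$$

Proposition 2.3(a) gives $F(\chi_Av+(1-\chi_A)v')\le\mu$, and we let $\mu\downarrow\lambda$.

It remains to find $v_w$ for a given $w\in\mathbb R^N$. By **(H)**, for large $n$ the function $f_n^c(\cdot,w,\lambda)$ is measurable and a.e. finite. So the set

$$\big\{(x,z): f_n(x,z)<\lambda,\ \ w\cdot z>f_n^c(x,w,\lambda)-1/n\big\}$$

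is measurable, and almost all its sections are nonempty by the definition of $f_n^c$. Theorem 2.1 and (3.1) provide $z_n\in L^\infty$ with

$$\|z_n\|_\infty\le R_\lambda,\qquad F_n(z_n)\le\lambda,\qquad w\cdot z_n\ge f_n^c(\cdot,w,\lambda)-1/n\quad\text{a.e.}$$

A subsequence of $(z_n)$ converges weakly\* to some $v_w$, and $v_w\in K$ by Proposition 2.3(a). Using **(H)** and $u\in C_\lambda$, we get

$$w\cdot v_w\ge f(\cdot,w,\lambda)\ge w\cdot u\quad\text{a.e.}$$

Lemma 2.5 gives $u\in K$, which proves (3.2).

*Step 3: the pointwise formula.* Let $f$ be regular. For a.e. $x$, a strict inequality $f(x,w,\lambda)<w\cdot z$ persists when $w$ is slightly moved and $\lambda$ is then decreased. Hence, for a.e. $x$ and all $z$,

$$f^\gamma(x,z)=\sup\{\lambda\in\mathbb Q: f(x,w,\lambda)<w\cdot z\text{ for some }w\in\mathbb Q^N\}. \tag{3.4}$$

In particular $f^\gamma(\cdot,u(\cdot))$ is measurable. Let $G(u)$ be its essential supremum.

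By Step 1, outside a single null set we have $w\cdot u(x)\le f(x,w,\lambda)$ for all $w\in\mathbb Q^N$ and all rational $\lambda>F(u)$. So (3.4) gives $G(u)\le F(u)$.

Conversely, if $\lambda>G(u)$, then $u\in C_\lambda$ by the definition of $f^\gamma$, and $F(u)\le\lambda$ by Step 2. Hence $F(u)\le G(u)$. Both arguments allow the values $\pm\infty$. □

**Remark 3.2** Theorem 3.1 contains [3, Theorem 3.12]. In the proof of that theorem, $f$ is taken to satisfy the condition called **(Hγ)** there. This condition makes $f$ nondecreasing in $\lambda$ and, as a function of $w$, either finite and convex or identically $-\infty$. Such an $f$ is a regular representative. The further assumptions of [3], that $\Omega$ is bounded and that $f_n(x,\cdot)$ is finite and lower semicontinuous, have not been used.

**Remark 3.3** Under **(Hcn)** and **(H)**, a regular representative always exists. Set $\tilde f(\cdot,\cdot,\lambda):=-\infty$ for $\lambda\notin\Lambda$, and

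$$\tilde f(x,w,\lambda):=\limsup_{k\to\infty}\frac1{|B_{1/k}(x)|}\int_{\Omega\cap B_{1/k}(x)}f(y,w,\lambda)\,dy\qquad\text{for }\lambda\in\Lambda.$$

By Lebesgue's differentiation theorem, $\tilde f(\cdot,w,\lambda)=f(\cdot,w,\lambda)$ a.e., so $\tilde f$ satisfies **(H)**. If $\lambda\in\Lambda$ and $\mu\ge\lambda$, then $\mu\in\Lambda$, and (3.1) gives

$$f_n^c(x,w,\lambda)\le f_n^c(x,w',\mu)+R_\lambda|w-w'|.$$

This inequality is preserved by weak\* limits, averages and upper limits. It therefore holds for $\tilde f$ at every $x\in\Omega$. Taking $w'=w$ gives monotonicity in $\lambda$, and taking $\mu=\lambda$ gives continuity in $w$.

**Remark 3.4** We have $f^\gamma(x,z)\le t$ if and only if $w\cdot z\le f(x,w,\lambda)$ for all $w$ and all $\lambda>t$. So the level sets of $f^\gamma(x,\cdot)$ are closed and convex. The level convex supremal representation of $F$, which [3] takes from [9], is thus a consequence of Theorem 3.1 under its hypotheses.

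## 4 An example and a counterexample

In the following example the supremands need not be level convex and $\Omega$ may be unbounded.

**Example.** Let $a_n:\Omega\to[0,1]$ be measurable with $a_n\overset{*}{\rightharpoonup}a$, and let $f_n(x,z):=\big||z|-a_n(x)\big|$. Then **(Hcn)** holds, $\Lambda=(0,\infty)$, and $f_n^c(x,w,\lambda)=(a_n(x)+\lambda)|w|$ for $\lambda>0$. So **(H)** holds along every subsequence, with the regular representative given by $f(x,w,\lambda)=(a(x)+\lambda)|w|$ for $\lambda>0$. By Theorem 3.1, every Γ-convergent subsequence of $(F_n)$ has the limit

$$F(u)=\operatorname*{ess\,sup}_{x\in\Omega}\,\max\{|u(x)|-a(x),0\}.$$

The inclusions (3.2) hold for every $f$ satisfying **(H)**. We finally show that in (3.3) neither of the two requirements on the representative can be omitted.

**Counterexample.** Let $\Omega=(0,1)$, $N=1$ and $f_n(x,z)=|z|$. Then $F(u)=\|u\|_\infty$, $\Lambda=(0,\infty)$, and $f_n^c(x,w,\lambda)=\lambda|w|$ for $\lambda>0$. Let $g=h=-\infty$ for $\lambda\le0$, and for $\lambda>0$ set

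$$g(x,w,\lambda):=\begin{cases}-1&\text{if }w=x,\\ \lambda|w|&\text{otherwise,}\end{cases}\qquad h(x,w,\lambda):=\begin{cases}-1&\text{if }\lambda=x,\\ \lambda|w|&\text{otherwise.}\end{cases}$$

For fixed $w$ and $\lambda>0$, both functions differ from $\lambda|w|$ for at most one $x$, so both satisfy **(H)**. Moreover, $g$ is nondecreasing in $\lambda$ and $h$ is continuous in $w$. However, $g^\gamma(x,0)=+\infty$ and $h^\gamma(x,0)=x$ for every $x\in\Omega$, while $F(0)=0$.
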